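# THE BOUNDARY BETWEEN POLYNOMIAL AND NP-HARD CAPACITATED LOT SIZE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the capacitated lot size problem with setup costs, linear production and holding costs, and no backlogging. For one item and non-decreasing capacities we give an $O(T^3)$ algorithm under a single cost condition: a full lot becomes no more expensive when it is postponed to a period of larger capacity. This covers both the class NI/G/NI/ND of Bitran and Yanasse and the constant capacity problem. With non-increasing capacities, we show that the problem is NP-hard even if all costs and the demand are constant. Together with new algorithms and reductions for several items, this completes the Bitran–Yanasse classification for every number of items with independent setups. We also determine which of their four polynomial classes remain polynomial when items share a setup.

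## 1. INTRODUCTION

A plant must meet the known demands of $T$ periods on time and with limited capacity. For one item the problem is

$$
\begin{aligned}
(P)\qquad \min\ & \sum_{t=1}^T\,[\,s_t\delta(X_t)+v_tX_t+h_tI_t\,]\\
\text{s.t. }\ & I_{t-1}+X_t-I_t=d_t,\quad 0\le X_t\le C_t,\quad I_t\ge 0,\qquad t=1,\dots,T.
\end{aligned}
$$

The variables are the lot $X_t$ and the closing inventory $I_t$. The data are the demand $d_t$, the capacity $C_t$, and the setup, unit production and unit holding costs $s_t,v_t,h_t$. We put $\delta(X)=1$ for $X>0$ and $\delta(0)=0$.

With $N$ items, the demands, unit costs and variables receive an index $i$, and the capacity constraint becomes $\sum_iX_{it}\le C_t$. Setups are *independent* if period $t$ pays $\sum_is_{it}\delta(X_{it})$, and *shared* if it pays $s_t\delta(\sum_iX_{it})$. They are independent unless we say otherwise.

Florian, Lenstra and Rinnooy Kan [6] proved (P) NP-hard. For constant capacity, Florian and Klein [5] solved it in $O(T^4)$ time, and van Hoesel and Wagelmans [14] in $O(T^3)$ time. Bitran and Yanasse [2] classified instances by the way their data move over time. Their main algorithm takes $O(T^4)$ time when setup and production costs do not increase and capacities do not decrease. Under the same hypotheses, Chung and Lin [4] and van den Heuvel and Wagelmans [13] obtained $O(T^2)$ algorithms. Pochet and Wolsey [12] gave a compact linear program for non-decreasing capacities, non-increasing setup costs and non-speculative unit costs. Mehiri, Absi and Suzanne [11] allow general costs, but require additive structure in the capacities.

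When the number of items is part of the input, the problem is strongly NP-hard with independent setups [3] and with shared setups [9]. Anily, Tzur and Wolsey [1] solve the shared problem for constant capacity and non-speculative costs, provided that the items are ranked by storage cost in the same way in all periods.

The classification in [2] is partial. It leaves eighteen single item classes undecided, among them the problem with constant costs and varying capacities, as well as many classes with several items. We know of no later work that completes it. Its authors also ask whether their polynomial cases extend to shared setups.

### Assumptions

- Costs are non-negative rationals. Demands and capacities are non-negative integers.
- Initial inventories are zero. Since costs are non-negative, we may also take final inventories to be zero.
- The algorithms are applied to feasible instances. Running times count arithmetic operations, including integer division.

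### Notation

As in [2], a class is written $\alpha/\beta/\gamma/\delta$. The four letters describe the setup costs, holding costs, production costs and capacities. Each is Z (zero), C (constant), NI (non-increasing), ND (non-decreasing) or G (arbitrary), and we omit the trivial case of zero capacities. Thus Z is contained in C, which is the intersection of NI and ND. A prefix gives the number of items. The letters then apply to each item separately.

We write $D_t$, $Y_t$ and $\Gamma_t$ for the demand, production and capacity accumulated through period $t$, so that $I_t=Y_t-D_t$. A period is *idle*, *full* or *fractional* according as its total production is zero, equal to its capacity, or strictly in between.

### Results

First, we replace both monotonicity hypotheses on the costs in the main theorem of [2] by the condition

$$
s_u+v_uC_t\ \le\ s_t+(v_t+h_t+\dots+h_{u-1})\,C_t\qquad\text{whenever } t<u \text{ and } C_t<C_u. \tag{F}
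$$

With non-decreasing capacities and (F), problem (P) is solvable in $O(T^3)$ time (Proposition 3.1). The condition admits rising setup costs and speculative production costs. Relaxing it by any factor $1+\varepsilon$ makes the problem NP-hard (Proposition 4.3). The gain here is in scope: on NI/G/NI/ND itself, the algorithms of [4] and [13] remain faster.

Second, we complete the classification (Proposition 4.5). With independent setups, a class is polynomial if it is contained in one of the classes in its row below. **Every other class is NP-hard.**

| Number of items | Polynomial classes |
|---|---|
| one | Z/G/G/G, G/G/G/C, NI/G/NI/ND, ND/Z/ND/NI, C/Z/C/G |
| two | Z/G/G/G, G/Z/ND/C |
| fixed, at least three | Z/G/G/G, G/Z/C/C |
| part of the input | Z/G/G/G |

The new ingredients are algorithms for 2/G/Z/ND/C and, for fixed $N$, for $N$/G/Z/C/C, and hardness proofs for C/C/Z/NI, 2/C/C/Z/C and 3/C/Z/ND/C.

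Third, we answer the question on shared setups (Propositions 3.3, 3.4 and 4.6). The classes C/Z/C/G and ND/Z/ND/NI stay polynomial for any number of items. The class NI/G/NI/ND is NP-hard with two items. The class NI/G/NI/C is polynomial with two items and NP-hard with three.

Section two derives the structure of optimal plans, and section three turns it into algorithms. Section four contains the hardness results and the classification. Section five lists some remaining questions.

## 2. SOME PROPERTIES OF OPTIMAL PLANS

We use two known facts about (P).

- In $O(T)$ time the demands can be changed so that $d_t\le C_t$ for all $t$, without changing the feasible production vectors and with the objective shifted by a constant [2, Proposition 2.3].
- At a vertex of the feasible polytope, if $u<z$ are consecutive periods with zero closing inventory, then at most one period in $(u,z]$ is fractional [5].

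### One Item with Non-decreasing Capacities

Assume non-decreasing capacities, condition (F), and $d_t\le C_t$. Initial periods of zero capacity can be deleted, so let $C_1>0$. A *stage* is a maximal run of periods of equal capacity. The last period $e$ of a stage is *heavy* in a plan if $I_e\ge C_e$.

The objective is concave, so every optimal plan is a convex combination of optimal vertices. Hence some vertex has the least total inventory $\sum_tI_t$ among all optimal plans. Fix this vertex. Let $u<z$ be consecutive periods with zero closing inventory, and let $j$ be the fractional period in $(u,z]$. If there is none, put $j=z+1$.

The following exchange argument refines Proposition 2.4 of [2].

**Proposition 2.1.** *Let $e\in(u,z)$ be a heavy stage end. If $e<j$, all periods in $(e,j)$ are full. If $e\ge j$, all periods in $(j,e]$ are idle.*

*Proof.* Let $t$ be the last period in $(u,e]$ with production, and let $k$ be the first period after $e$ that is not full. Full periods do not lower the inventory, and $I_z=0$. Hence $k$ exists and $k\le z$. Moreover,

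$$I_l\ge I_e\ge C_e\ge C_t\qquad(t\le l<k).$$

Suppose that $t$ is full and $k$ is idle. Since $C_t<C_k$, the whole lot can be moved from $t$ to $k$. By (F) the cost does not rise, while the total inventory falls. This contradicts the choice of the plan.

Therefore $t=j$ or $k=j$. If $e<j$, only $k=j$ is possible. If $e\ge j$, only $t=j$ is possible. These are the two assertions. ∎

We next build two sets $\Phi$ and $\Psi$ from the data alone.

*Forward set.* For each $u=0,\dots,T-1$, let $a_0=u$, and let $a_1<a_2<\dots$ be the stage ends after $u$. Put $\xi_0=D_u$. Let $\xi_i$ be the number in $[D_{a_i},D_{a_i}+C_{a_i})$ that is congruent to $\xi_{i-1}$ modulo $C_{a_i}$. Place in $\Phi$ all the numbers

$$\xi_{i-1}-\Gamma_k,\qquad a_{i-1}\le k\le a_i,\quad i\ge1.$$

*Backward set.* For each $z=1,\dots,T$, let $b_0=z$, and let $b_1>b_2>\dots$ be the stage ends before $z$, followed by $0$. Put $\eta_0=D_z$. Let $\eta_i$ be the number in $[D_{b_i},D_{b_i}+C_{b_{i-1}})$ that is congruent to $\eta_{i-1}$ modulo $C_{b_{i-1}}$. Place in $\Psi$ all the numbers

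$$\eta_{i-1}-mC_{b_{i-1}},\qquad 0\le m\le b_{i-1}-b_i,\quad i\ge1.$$

Each $u$ and each $z$ contributes at most $2T$ numbers. Both sets therefore have $O(T^2)$ elements.

**Proposition 2.2.** *Some optimal plan has $Y_t\in(\Gamma_t+\Phi)\cup\Psi$ for $t=1,\dots,T$.*

*Proof.* Take the vertex fixed above. If $I_t=0$, then $Y_t=D_t\in\Psi$. Otherwise $u<t<z$, with $u,z,j$ as above.

i) *Suppose $t<j$.* All periods in $(u,t]$ are idle or full. Take the least $i\ge1$ such that $a_i\ge t$ or $a_i$ is heavy. At each of $a_1,\dots,a_{i-1}$ the inventory is below the capacity, so induction gives $Y_{a_{i-1}}=\xi_{i-1}$.

Let $m$ be the number of full periods in $(a_{i-1},\min(a_i,t)]$. If $a_i<t$, then all periods in $(a_i,t]$ are full by Proposition 2.1. In either case

$$Y_t=\xi_{i-1}+\Gamma_t-\Gamma_k,\qquad k=\min(a_i,t)-m\in[a_{i-1},a_i].$$

ii) *Suppose $t\ge j$.* All periods in $(t,z]$ are idle or full. Take the least $i\ge1$ such that $b_i<t$ or $b_i$ is heavy. For $1\le l<i$ we have $I_{b_l}<C_{b_l}\le C_{b_{l-1}}$, so induction gives $Y_{b_{i-1}}=\eta_{i-1}$.

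If $b_i\ge t$, then $Y_t=Y_{b_i}$ by Proposition 2.1. In either case $Y_t=\eta_{i-1}-mC_{b_{i-1}}$, where $m$ is the number of full periods in $(\max(b_i,t),b_{i-1}]$. ∎

### Several Items with Constant Capacity

Let the capacity be $C>0$. A *pattern* is a sequence $A_1,\dots,A_T$ of sets of items. A plan *follows* it if $X_{it}=0$ whenever $i\notin A_t$.

Fix a pattern. For $0\le t\le T$ and $\tau\in\{t,\dots,T\}^N$, let $\nu_t(\tau)$ be the number of periods $u>t$ such that $u\le\tau_i$ for some $i\in A_u$. For a set $S$ of items define

$$
g_t(S)=\max\Big\{\sum_i(D_{i\tau_i}-D_{it})-C\,\nu_t(\tau)\ :\ \tau_i=t\text{ for } i\notin S\Big\}. \tag{2.1}
$$

Write $g_t^*=g_t(\{1,\dots,N\})$. Taking all $\tau_i=t$ shows that $g_t^*\ge0$.

**Proposition 2.3.** *Every feasible plan that follows the pattern has $\sum_iI_{it}\ge g_t^*$ for all $t$. Such a plan exists if and only if $g_0^*=0$. In that case one can find, in polynomial time, a plan that attains equality for all $t$ at once.*

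*Proof.* Fix $\tau$. The demand for item $i$ in $(t,\tau_i]$ is met from $I_{it}$ or from the periods counted by $\nu_t(\tau)$. Summing over $i$ gives the inequality, and with it the necessity of $g_0^*=0$.

For the converse, form a network with the following arcs:

- from a source to each period $u$, with capacity $C$;
- from $u$ to a node $(i,l)$ whenever $i\in A_u$ and $l\ge u$, with infinite capacity;
- from each $(i,l)$ to a sink, with capacity $d_{il}$.

Suppose that only the source arcs of periods $u>t$ are open. In a minimum cut we may assume that the nodes $(i,l)$ on the sink side are those with $l\le\tau_i$, for some $\tau\in\{t,\dots,T\}^N$. Indeed, moving a node of period at most $t$ to that side, or an earlier node of an item already present there, brings in no new adjacent open period.

This cut has capacity $C\nu_t(\tau)+\sum_i(D_{iT}-D_{i\tau_i})$. The maximum flow is therefore

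$$\sum_i(D_{iT}-D_{it})-g_t^*. \tag{2.2}$$

Now use the greedy procedure for flows with several sources (see Megiddo [10]). Open the arcs in the order $T,T-1,\dots,1$, and after each opening augment along shortest paths to a maximum flow. These paths never reduce the flow on a source arc. In the final flow, the periods after $t$ thus supply at least the amount (2.2), for every $t$.

If $g_0^*=0$, the final flow meets all demands. It defines a plan with $\sum_iI_{it}\le g_t^*$ for all $t$. ∎

For two items we can also restrict the production levels themselves.

**Proposition 2.4.** *In each case below, the data determine a set $\Omega$ of pairs of residues modulo $C$ such that some optimal plan has $(Y_{1t},Y_{2t})\bmod C\in\Omega$ for all $t$:*

i) *2/G/Z/ND/C with independent setups, with $|\Omega|=O(T)$;*

ii) *2/G/G/NI/C with shared setups, with $|\Omega|=O(T^2)$.*

*Proof.* Fix the setups of an optimal plan, and consider the polytope of plans that use only these setups. Among its points of least production and holding cost, choose a vertex whose total inventory is largest in case i) and smallest in case ii). Call item $i$ *complete* at $t$ if $Y_{it}=D_{iT}$. The chosen plan has the following property.

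(A) In case i), an item made in a fractional period $t$ is complete at $t$. Otherwise a little of a later lot could be advanced to $t$ at no extra cost.

(B) In case ii), a fractional period $t$ opens with both inventories zero. Otherwise a little of the last earlier lot of a stocked item could be postponed to $t$ at no extra cost.

All congruences below are modulo $C$. We claim that

$$\text{for each } t \text{ there are } i \text{ and } u\in\{0,\dots,T\} \text{ with } Y_{it}\equiv D_{iu}. \tag{2.3}$$

Suppose that this fails at $t$. Call a lot *partial* if it lies strictly between $0$ and $C$. Since $Y_{it}\not\equiv D_{i0}$ and $Y_{it}\not\equiv D_{iT}$, item $i$ has a last partial lot in a period $a_i\le t$ and a next one in a period $b_i>t$. For $a_i\le l<b_i$ we have $Y_{il}\equiv Y_{it}$, and hence $I_{il}>0$. Observe that a period with exactly one partial lot is fractional.

In case i), neither item is complete at $t$. By (A) no period up to $t$ is fractional, so $a_1=a_2$. If $b_1\ne b_2$, say $b_1<b_2$, then $b_1$ is fractional. Item 1 is then complete at $b_1$, so $b_2$ is fractional too.

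In case ii), if $a_1\ne a_2$, the later of these periods is fractional and opens with stock. If $b_1\ne b_2$, the same holds for the earlier of those. By (B), therefore, $a_1=a_2$ and $b_1=b_2$.

In both cases add $\varepsilon$ to $X_{1a_1}$ and $X_{2b_2}$, and subtract it from $X_{2a_2}$ and $X_{1b_1}$. Only positive lots and positive inventories change, and total production changes only in fractional periods. Small $\varepsilon$ of either sign is thus feasible, which is impossible at a vertex. This proves (2.3).

To finish case i), let $R$ consist of the residues of all $D_{1u}$ and all $-D_{2u}$, and put

$$\Omega=\{(r,-r),\ (D_{1T},-r),\ (r,D_{2T})\ :\ r\in R\}.$$

If neither item is complete at $t$, then $Y_{1t}+Y_{2t}\equiv0$ by (A), and (2.3) gives a pair $(r,-r)$. If both are complete, the pair is $(D_{1T},D_{2T})$, which is in $\Omega$.

Suppose that only item 1 is complete at $t$, and that it first became complete at $m$. By (A), $Y_{2t}\equiv Y_{2m}$. There are three possibilities.

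- If $m=0$, then $Y_{2m}=0$.
- If $m\ge1$ and $X_{2m}=0$, then $Y_{2m}=Y_{2,m-1}\equiv-r$ for some $r\in R$, since neither item is complete at $m-1$.
- If $m\ge1$ and $X_{2m}>0$, then no period up to $m$ is fractional, so $Y_{2m}\equiv-D_{1T}$.

Each gives a pair $(D_{1T},-r)$ with $r\in R$. The case where only item 2 is complete is symmetric.

To finish case ii), let $z\ge t$ be the first period that closes with both inventories zero. By (B), $Y_{1t}+Y_{2t}\equiv D_{1z}+D_{2z}$. Together with (2.3), this leaves at most $2(T+1)^2$ pairs. ∎

## 3. POLYNOMIAL TIME ALGORITHMS

### An $O(T^3)$ Algorithm under Condition (F)

Put $c_t=v_t+h_t+\dots+h_T$. Up to a constant, a plan costs $\sum_t[s_t\delta(X_t)+c_tX_t]$. We run a dynamic program over cumulative production levels, as in [8] and [11]. The new element is the small family of levels

$$\Lambda_0=\{0\},\qquad \Lambda_t=\big((\Gamma_t+\Phi)\cup\Psi\big)\cap[D_t,D_T].$$

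Let $f_0(0)=0$, and let $f_t=\infty$ outside $\Lambda_t$. For $y\in\Lambda_t$ compute

$$
f_t(y)=\min\Big\{f_{t-1}(y),\ \ s_t+c_ty+\min_{y-C_t\le y'\le y}\big[f_{t-1}(y')-c_ty'\big]\Big\}. \tag{3.1}
$$

Every finite value is attained by a feasible partial plan. By Proposition 2.2, $f_T(D_T)$ is the optimal value, and stored minimizers give an optimal plan.

The sets $\Phi$ and $\Psi$ are built and sorted once, in $O(T^2\log T)$ time. Each $\Lambda_t$ is then obtained in sorted order by a merge.

As $y$ increases, both ends of the window in (3.1) move to the right. Keep in a double-ended queue those points of the window whose bracketed value is smaller than that of every later point in the window. The front of the queue is the minimizer, and each point enters and leaves at most once. A period thus takes $O(T^2)$ time. We have proved:

**Proposition 3.1.** *Problem (P) with non-decreasing capacities and costs satisfying (F) is solvable in $O(T^3)$ time.*

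Condition (F) holds throughout NI/G/NI/ND and is vacuous for G/G/G/C, so the proposition contains both classes. It also covers instances outside them. For example, let $v_t$ be constant and $h_t\ge h$. Then (F) holds whenever $s_{t+1}-s_t\le hC_1$ for all $t$, however the setup costs fluctuate and however irregularly the capacities grow. Likewise, production costs may rise faster than holding costs if falling setup costs compensate.

### A Fixed Number of Items

**Proposition 3.2.** *Fix $N$, and let the capacity be constant and the setup costs arbitrary. Suppose that for each $t<T$ the number*

$$\lambda_t=v_{it}+h_{it}-v_{i,t+1}$$

*is non-negative and the same for all items. Then the problem is solvable in polynomial time, and an optimal pattern is found in $O(T^\kappa)$ time, where $\kappa=(N+2)2^{N-1}$. In particular, $N$/G/Z/C/C is polynomial.*

*Proof.* Eliminating the $X_{it}$ turns the production and holding costs into a constant plus $\sum_{t<T}\lambda_t\sum_iI_{it}$. By Proposition 2.3, it suffices to minimize

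$$\sum_{t=1}^T\sum_{i\in A_t}s_{it}+\sum_{t=1}^{T-1}\lambda_tg_t^* \tag{3.2}$$

over the patterns with $g_0^*=0$.

Group the vectors $\tau$ in the definition of $g_{t-1}(S)$ according to the set $U=\{i:\tau_i\ge t\}$. Period $t$ is counted by $\nu_{t-1}(\tau)$ exactly when $A_t$ meets $U$. Hence $g_T=0$ and

$$
g_{t-1}(S)=\max_{U\subseteq S}\Big\{g_t(U)+\sum_{i\in U}d_{it}-C\,\delta(|A_t\cap U|)\Big\}. \tag{3.3}
$$

So the function $g_{t-1}$ depends only on $g_t$ and $A_t$, and we may use the whole function as a state.

There are few such states. We have $g_t(\emptyset)=0$. For $S\neq\emptyset$, represent $g_t(S)$ by a maximizing $(\tau_i)_{i\in S}$ in (2.1), together with the count $\nu_t(\tau)$. There are at most $(T+1)^{|S|+1}$ such labels. Since $\sum_{S\ne\emptyset}(|S|+1)=\kappa-1$, each period has at most $(T+1)^{\kappa-1}$ states.

A state has $2^N$ successors, one for each $A_t$. Their labels follow from (3.3) in constant time, with ties broken by a fixed rule. Minimizing (3.2) is now a shortest path problem from $g_T=0$ to the states with $g_0^*=0$, in an acyclic graph of size $O(T^\kappa)$. Proposition 2.3 converts the best pattern into a plan. ∎

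Thus the algorithm of [2] for NI/G/NI/C has a polynomial counterpart for any fixed number of items with common unit costs. Proposition 4.4 shows that the requirement of a common $\lambda_t$ cannot be dropped.

**Proposition 3.3.** *The class 2/G/Z/ND/C is solvable in $O(T^5)$ time. With shared setups, 2/G/G/NI/C is solvable in $O(T^7)$ time.*

*Proof.* Take a node $(t,y_1,y_2)$ for each pair with $D_{it}\le y_i\le D_{iT}$ whose residues lie in the set $\Omega$ of Proposition 2.4. Since $D_{iT}\le TC$, each period has $O(T^2|\Omega|)$ nodes.

Join nodes of consecutive periods when the two increments are non-negative and sum to at most $C$. Give the arc the cost incurred in that period. A node has at most $4|\Omega|$ successors. A shortest path from $(0,0,0)$ to $(T,D_{1T},D_{2T})$ is an optimal plan, and it is found in $O(T^3|\Omega|^2)$ time. ∎

**Proposition 3.4.** *With shared setups, C/Z/C/G and ND/Z/ND/NI are polynomial even when $N$ is part of the input.*

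*Proof.* In C/Z/C/G only the setups affect the cost. A production vector that meets the summed demands can be divided among the items by serving demands in order of due date. The problem thus reduces to one item, where Proposition 3.3 of [2] solves it in polynomial time.

In ND/Z/ND/NI, if period $t$ is idle, all production of period $t+1$ can be advanced to $t$ at no extra cost. Some optimal plan therefore sets up in an initial segment of the periods. It remains to solve one linear program for each of the $T+1$ segments. ∎

## 4. NP-HARD CASES

The reductions used for time-varying costs choose a separate cost for each period. With constant costs this freedom is lost, and we encode the instance in a sum of reciprocals instead.

**Proposition 4.1.** *The following problem is NP-complete. Given a set $A$ of integers greater than one, written in unary, and a rational $r\in(0,1)$, written in binary, decide whether $\sum_{t\in A'}1/t=r$ for some $A'\subseteq A$.*

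The Appendix contains the proof. Wojtczak [15] proved strong NP-completeness of subset sum for general rational weights, and we borrow his use of prime denominators. Our application needs distinct denominators and all numerators equal to one.

**Proposition 4.2.** *The class C/C/Z/NI is NP-hard, even with constant demand.*

*Proof.* Given $A$ and $r$, let $q$ be the denominator of $r$, and put

$$T=2\max A,\qquad s=qT\cdot T!,\qquad d=(1+r)s/T,\qquad K=dT(T+1)/2.$$

Every period has setup cost $s$, holding cost $1$, production cost $0$ and demand $d$. The capacities are

$$C_t=\begin{cases}s/t,& t\in A\cup\{1\},\\ s/t-1,&\text{otherwise.}\end{cases}$$

The data are integers of polynomial length. The capacities are non-increasing, because $s/t-s/(t+1)$ is a positive integer for $t<T$.

Since $\sum_t(X_t-d)=0$, we have

$$\sum_tI_t=\sum_t(T+1-t)(X_t-d)=K-\sum_ttX_t.$$

A plan therefore costs

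$$K+\sum_t\,[\,s\,\delta(X_t)-tX_t\,].$$

Each bracket is non-negative. It vanishes exactly when $X_t=0$, or when $t\in A\cup\{1\}$ and $X_t=s/t$.

Period 1 must produce, and total production is $(1+r)s$. A plan of cost $K$ thus yields a set $A'\subseteq A$ whose reciprocals sum to $r$.

Conversely, given such an $A'$, produce $s/t$ in each $t\in A'\cup\{1\}$. The first lot covers the demand through period $T/2$, since $dT/2<s$. By that period all production has taken place. The plan is feasible and costs $K$. ∎

The remaining reductions, apart from 4.4 a), start from PARTITION [7]: given positive integers $a_1,\dots,a_n$ with sum $2B$, is there a set $J$ with $a(J):=\sum_{j\in J}a_j=B$?

**Proposition 4.3.** *Fix $\varepsilon>0$. Problem (P) with non-decreasing capacities is NP-hard on the instances that satisfy (F) with its right side multiplied by $1+\varepsilon$.*

*Proof.* Append $n$ zeros to the $a_j$ and sort the list in non-decreasing order. Take an integer $M>\max(2B,2B/\varepsilon)$. Let $T=2n$, $s_t=C_t=M+a_t$ and $v_t=h_t=0$. The only demand is $nM+B$, in period $T$. Then $s_u\le(1+\varepsilon)s_t$ for all $t,u$.

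A plan costs $nM+B$ or less exactly when some capacities sum to $nM+B$. As $M>2B$, this means that $n$ of the $a_t$ sum to $B$. Because of the added zeros, that is equivalent to the PARTITION instance having a solution. ∎

### Multiple Items with Independent Setups

Once the setups are fixed, the problem is a minimum cost flow problem with integer demands and capacities. We may therefore consider integer plans only, and the same holds for shared setups. Several proofs use an extra item to absorb capacity, a device taken from [2].

**Proposition 4.4.** *The following classes are NP-hard:*

a) *2/C/C/Z/C;*

b) *3/C/Z/ND/C;*

c) *$N$/C/Z/Z/C, when $N$ is part of the input.*

*Proof.* a) Let item 1 be the item of Proposition 4.2, and take the constant capacity $C=C_1+1$. Item 2 has demands $C-C_t>0$, setup cost $s$, no production cost, and holding cost $K+Ts+1$.

A plan of cost at most $K+Ts$ holds no stock of item 2. It pays $Ts$ for that item and leaves exactly $C_t$ for item 1. Such a plan exists if and only if the instance of Proposition 4.2 has a plan of cost $K$.

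b) Let $T=n$, $C=2B+1$ and $M=2n+1$. All setups cost 1, and holding is free. Items 1 and 2 each have demand $B$ in period $T$ and production cost $Mt$ in period $t$. Item 3 has demands $C-a_t$ and no production cost.

Total demand is $TC$, so every period is full, and

$$X_{1t}+X_{2t}=a_t+I_{3,t-1}-I_{3t}.$$

The cost equals $M\sum_tta_t+M\sum_tI_{3t}$ plus the number of setups. It is at most $M\sum_tta_t+2n$ exactly when item 3 is never stocked and each period gives all its remaining $a_t$ units to one of items 1 and 2. This is possible if and only if a partition exists.

c) This case is elementary and is included for completeness; compare [3]. Take two periods of capacity $B$ and unit setup costs. Item $j$ has demand $a_j$ in period 2. A plan of cost $n$ is a partition. ∎

To finish the classification we quote the following from Propositions 3.3, 3.4 and 4.1–4.3 of [2].

- C/Z/C/G and ND/Z/ND/NI are polynomial.
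- ND/Z/Z/ND, C/Z/ND/ND, NI/Z/Z/NI and C/Z/NI/NI are NP-hard.
- 2/C/Z/Z/ND, 2/C/Z/Z/NI and 2/C/Z/NI/C are NP-hard.

**Proposition 4.5.** *With independent setups, a class $\alpha/\beta/\gamma/\delta$ is polynomial if it is contained in a class in the appropriate row of the table in section one. Otherwise it is NP-hard.*

*Proof.* The class Z/G/G/G is a linear program. The other entries are polynomial by Propositions 3.1–3.3 and the results just quoted.

Now take a class with $\alpha\ne$ Z that contains none of the NP-hard classes quoted above or given by Propositions 4.2 and 4.4. We show that it lies in an entry of the table. Note that a letter not containing ND is contained in NI, and conversely. Also, hardness passes to larger numbers of items, by adding items without demand.

*One item.* If $\delta=$ C, the class lies in G/G/G/C.

If $\delta$ contains ND, the exclusion of ND/Z/Z/ND and C/Z/ND/ND forces $\alpha,\gamma\subseteq$ NI.

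If $\delta$ contains NI, the exclusion of NI/Z/Z/NI, C/Z/NI/NI and C/C/Z/NI forces $\alpha,\gamma\subseteq$ ND and $\beta=$ Z.

So for $\delta=$ ND the class lies in NI/G/NI/ND, and for $\delta=$ NI it lies in ND/Z/ND/NI. For $\delta=$ G both sets of restrictions apply, and it lies in C/Z/C/G.

*At least two items.* The exclusion of 2/C/Z/Z/ND and 2/C/Z/Z/NI forces $\delta=$ C. That of 2/C/C/Z/C then forces $\beta=$ Z, and that of 2/C/Z/NI/C forces $\gamma\subseteq$ ND. The class thus lies in G/Z/ND/C.

With at least three items, the exclusion of 3/C/Z/ND/C further gives $\gamma\subseteq$ C. When $N$ is part of the input, every class with $\alpha\ne$ Z contains $N$/C/Z/Z/C. ∎

In particular, the main theorem of [2] has a converse.

**Corollary 4.1.** *Assume P $\ne$ NP. A single item class with $\alpha\neq$ Z, $\beta\ne$ Z and $\delta\neq$ C is polynomial if and only if it is contained in NI/G/NI/ND.*

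### Multiple Items with Shared Setups

**Proposition 4.6.** *With shared setups, the following classes are NP-hard:*

a) *2/C/C/Z/ND, and hence 2/NI/G/NI/ND;*

b) *3/C/G/NI/C, and hence 3/NI/G/NI/C.*

*Proof.* a) Sort the $a_j$ in non-decreasing order. Put

$$T=2n,\qquad s=2B,\qquad K=2ns-B,\qquad M=K+1+s.$$

Every setup costs $s$, and periods $2j-1$ and $2j$ both have capacity $Ma_j$. Item 1 has holding cost 1, and demands $K+1$ and $s-a_j$ in these two periods. Item 2 is held free of charge. Its only demand falls in period $T$ and brings the total demand to $3MB$. This demand is positive, since item 1 needs at most $nM\le2MB$ units.

A plan of cost at most $K$ produces in every odd period. Let $J$ be the set of $j$ for which it also produces in period $2j$. For $j\notin J$ it holds at least $s-a_j$ units of item 1 at the end of period $2j-1$. Its cost is therefore at least

$$ns+|J|s+\sum_{j\notin J}(s-a_j)=2ns-2B+a(J),$$

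so $a(J)\le B$. The capacity it opens, $M(2B+a(J))$, must cover $3MB$. Hence $a(J)=B$.

Conversely, let $a(J)=B$ and use these setups. Make item 1 as late as they permit, which is possible because its demand in each pair of periods is at most $M$. Fill the remaining capacity with item 2. The cost is $K$.

b) Let $T=3n$ and $C=2B+1$, and call periods $3j-2,3j-1,3j$ block $j$. Put

$$\pi_j=2(n-j)+1,\qquad V=\sum_j\pi_ja_j,\qquad s=V+1,\qquad K=2ns+V.$$

Every setup costs $s$. Items 1 and 2 each have demand $B$ in period $T$ and no holding cost. Item 3 has no production cost. The other data in block $j$ are as follows.

| | first period | second period | third period |
|---|---|---|---|
| production cost of item 1 | $\pi_j$ | $\pi_j$ | $\pi_j$ |
| production cost of item 2 | $\pi_j+1$ | $\pi_j+1$ | $\pi_j-1$ |
| demand of item 3 | $C-1$ | $1$ | $C-a_j$ |
| holding cost of item 3 | $a_j$ | $0$ | $K+1$ |

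The production costs are non-increasing, since $\pi_j-1=\pi_{j+1}+1$.

Consider a plan of cost at most $K$. It carries no item 3 from one block to the next. Each block therefore needs a setup in its first period and, since $2C-a_j>C$, at least one more. As $(2n+1)s>K$, each block has exactly two setups.

Total demand is $2nC$, so all these periods are full. Block $j$ thus makes exactly $a_j$ units of items 1 and 2 together. There are two possibilities.

- The second setup is in the second period. These units then cost at least $\pi_ja_j$, with equality only if all are of item 1.
- The second setup is in the third period. The first period then makes $C$ units of item 3, one of which is held at cost $a_j$. The $a_j$ other units are made in the third period. They cost at least $(\pi_j-1)a_j$, with equality only if all are of item 2.

Apart from setups, block $j$ costs at least $\pi_ja_j$ in both cases. Equality must therefore hold in every block, and the blocks that make item 1 form a set $J$ with $a(J)=B$.

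Conversely, given such a $J$, use the first possibility for $j\in J$ and the second for $j\notin J$. In the first, make one unit of item 1 in the first period and $a_j-1$ units in the second, and hold item 3 only from the second period to the third. The resulting plan costs $K$. ∎

## 5. CONCLUSIONS AND TOPICS FOR FURTHER RESEARCH

For non-decreasing capacities, polynomial solvability needs neither monotone setup costs nor non-speculative unit costs. It is enough that postponing a full lot across an increase in capacity costs nothing extra.

For one item, capacity plays a special role. If it is the only parameter that stays constant, the problem is polynomial [5]. If it is the only parameter that varies, the problem is NP-hard. With Proposition 4.5, no class of the scheme of [2] remains undecided for independent setups.

We leave three questions open.

1. Can the $O(T^2)$ bound known for NI/G/NI/ND be attained under (F)?
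2. Can the exponent in Proposition 3.2, which is exponential in $N$, be made polynomial in $N$?
3. For shared setups we have settled the four polynomial classes of [2], but not the whole scheme. What is the complexity of, for example, 3/C/NI/Z/C?

## Appendix: PROOF OF PROPOSITION 4.1

Membership in NP is clear. We reduce from EXACT COVER BY 3-SETS [7]: given triples $S_1,\dots,S_m$ in $\{1,\dots,n\}$, do some of them cover each element exactly once?

*Construction.* Let $p_1,\dots,p_n$ be the first $n$ primes greater than $2(n+m)$. By Chebyshev's estimate they are bounded by a polynomial in $n+m$. Put

$$P_j=\prod_{i\in S_j}p_i,\qquad Q_j=\sum_{i\in S_j}P_j/p_i.$$

The number $Q_j$ is odd and prime to $P_j$, and $1<Q_j<P_j$.

For $j=1,\dots,m$ in turn, consider the $n+m$ smallest positive solutions $u$ of

$$uQ_j\equiv1\pmod{2P_j}.$$

They are odd, greater than one, and prime to $P_j$. They form a progression with difference $2P_j$, so each $p_i$ with $i\notin S_j$ divides at most one of them. We can therefore choose among them a number $u_j$ that is divisible by no $p_i$ and differs from $u_1,\dots,u_{j-1}$. We have $u_j<2P_j(n+m)$, and

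$$
\frac1{P_ju_j}=\sum_{i\in S_j}\frac1{p_i}+\frac{e_j}{u_j},\qquad\text{where } e_j=\frac{1-u_jQ_j}{P_j}\text{ is an integer.} \tag{A.1}
$$

Let $L$ be the least integer with $2^L\ge\max(2m,u_1,\dots,u_m)$. Define

$$
A=\{P_ju_j\}\ \cup\ \{2^lu_j\}\ \cup\ \{2^l\}\quad(1\le j\le m,\ 1\le l\le L),\qquad r=\frac12+\sum_{i=1}^n\frac1{p_i}.
$$

The listed integers are distinct by unique factorization, and they are polynomially bounded. Also $r<1$, since $p_i>2n$.

*A solution gives an exact cover.* Let the reciprocals of $A'\subseteq A$ sum to $r$. Let $k_i$ be the number of $j$ with $P_ju_j\in A'$ and $i\in S_j$. By (A.1),

$$\sum_{i=1}^n\frac{k_i-1}{p_i}$$

is a sum of fractions whose denominators are prime to every $p_i$. Hence $p_i$ divides $k_i-1$ for each $i$. Since $0\le k_i\le m<p_i$, we obtain $k_i=1$. The chosen triples form an exact cover.

*An exact cover gives a solution.* Let $J$ index an exact cover. For $j\in J$ choose $b_j\in\{0,\dots,u_j-1\}$ with $b_j\equiv-2^Le_j\pmod{u_j}$. Since $b_j<2^L$, binary expansion writes $b_j/(2^Lu_j)$ as a sum of distinct terms $1/(2^lu_j)$ with $1\le l\le L$. Therefore

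$$\rho=\sum_{j\in J}\Big(\frac1{P_ju_j}+\frac{b_j}{2^Lu_j}\Big)$$

is a sum of reciprocals of distinct elements of $A$, none of which is a power of two. By (A.1),

$$\rho=\sum_{i=1}^n\frac1{p_i}+2^{-L}\sum_{j\in J}\frac{2^Le_j+b_j}{u_j},$$

and the last sum is an integer. So $r-\rho$ is an integer multiple of $2^{-L}$.

From the definition of $\rho$ we also have

$$0\le\rho\le\sum_i\frac1{p_i}+m2^{-L}\le r<1.$$

Thus $r-\rho$ lies in $[0,1)$ and is a sum of distinct terms $2^{-l}$ with $1\le l\le L$. Adding these terms gives the required subset of $A$. ∎
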